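# The Price of Negative Curvature in Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient descent finds stationary points of a non-convex sum using only an upper bound $L$ on the curvature of the summands. The variance-reduced methods that outperform it also assume a lower bound on the curvature. We ask how much of this second assumption is needed.

We answer the question up to constant factors. Suppose the $i$-th of $n$ summands has curvature in $[-\ell_i,L]$, where $L\le \ell_i\le\infty$. Then each full gradient in gradient descent can be replaced by $O(\Gamma)$ component gradients, where $\Gamma=\sum_i\min\{1,\sqrt{\ell_i/(nL)}\}$, and no randomized algorithm does better. For a common value $\ell$, the optimal speed-up is $\sqrt{nL/\ell}$. It lasts until $\ell\approx nL$, whereas earlier bounds lose it at $\ell\approx\sqrt nL$.

We also show that one concave kink per summand removes the speed-up entirely. For clipped smooth losses, nothing is faster than the better of gradient descent and stochastic gradient descent.

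## 1 Introduction

Many non-convex objectives bend downward much more sharply than they bend upward. A robust loss is obtained by capping a convex one, and a clustering objective takes a minimum over candidate centers. Neither operation increases positive curvature, but both create arbitrarily large negative curvature.

To make this precise, consider

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1.1}$$

where $f_i$ is *$L$-upper smooth* and *$\ell_i$-lower smooth*:

$$-\frac{\ell_i}{2}\|x-y\|^2\le f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\le\frac L2\|x-y\|^2 .\tag{1.2}$$

We are given that $f(0)-\inf f\le\Delta$, and we want a point with $\|\nabla f(x)\|^2\le\varepsilon$. Cost is measured in queries to individual components. Write $T=L\Delta/\varepsilon$. The known methods are of two kinds.

- Gradient descent (GD) uses $O(nT)$ queries. Stochastic gradient descent (SGD) uses $O(T+T\sigma^2/\varepsilon)$ queries when the component gradients have variance $\sigma^2$ [11]. Neither analysis uses the left inequality of (1.2).
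- Variance-reduced methods use both inequalities. For $\ell_i=L$, Allen-Zhu and Hazan [4] and Reddi et al. [19] showed that SVRG [12] needs only $O(n+n^{2/3}T)$ queries. SPIDER [10] and PAGE [15] need $O(n+\sqrt n\,T)$, which Peng, Tang and Jia [18] recently proved optimal. For $\ell_i\ge L$, importance sampling gives $O(n+\sqrt n\,T\bar\ell/L)$, where $\bar\ell$ is the mean of the $\ell_i$ [20].

Allen-Zhu and Hazan use the two halves of (1.2) in separate lemmas, and they remark that the two constants may differ. Later work on non-convex $f$ pursued this remark for nearly convex objectives. In the opposite direction, GD is unaffected by large $\ell_i$, while the bounds above give no advantage over GD once $\bar\ell\ge\sqrt nL$.

*Does variance reduction need lower smoothness, and if so, how much?*

### 1.1 Our Result

For every profile $\ell_1,\dots,\ell_n\in[L,\infty]$ and every $T\ge5$, we prove that the randomized query complexity of (1.1) is

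$$\Theta\Big(n+\Gamma\cdot\frac{L\Delta}{\varepsilon}\Big),\qquad\text{where}\quad\Gamma=\sum_{i=1}^n\min\Big\{1,\sqrt{\frac{\ell_i}{nL}}\Big\}.\tag{1.3}$$

The upper bound is Theorem 5.1 and the lower bound is Theorem 6.1. The constants are absolute, and the lower bound makes no linear-span assumption. When all $\ell_i$ equal $\ell$, the coefficient of $T$ is as follows.

| Range of $\ell/L$ | Best earlier upper bound | Best earlier lower bound | This paper (tight) |
|---|---|---|---|
| $[1,\sqrt n]$ | $\sqrt n\cdot\ell/L$ | $\sqrt n$ | $\sqrt{n\ell/L}$ |
| $[\sqrt n,n]$ | $n$ (GD) | $\sqrt n$ | $\sqrt{n\ell/L}$ |
| $[n,\infty]$ | $n$ (GD) | $\sqrt n$ | $n$ |

To our knowledge, this is the first improvement on GD in the middle range. At $\ell=\sqrt nL$ the gain is a factor $n^{1/4}$.

We prove two further results.

- *SVRG reaches the same threshold.* With a suitable step length, the plain algorithm of [4] is faster than GD by $(nL/\ell)^{1/3}$ (Theorem B.1).
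- *Clipping alone defeats variance reduction.* Let $f_i=g_0+\min\{g_i,0\}$, where all the $g_i$ are smooth and $g_1,\dots,g_n$ are $\sigma$-Lipschitz. Then the complexity is $\Theta(T\min\{n,\sigma^2/\varepsilon\})$, provided the minimum is at least a constant times $\log T$ (Theorem 6.2). So the question settled in [4], whether GD and SGD can both be beaten, has the opposite answer for clipped losses.

**Our Technique.** The usual descent lemma discards the slack in the right inequality of (1.2). We keep it. The gradient of a component can change substantially during a step only if that component has large slack. The same slack is an additional decrease of the objective. We give each component its own epoch length, about $\sqrt{nL/\ell_i}$, so that its slack pays for all the error it causes.

For the lower bounds, we build a chain of gates. Each gate opens only after a constant fraction of some group of components has been queried. A component couples a direction common to the group with a direction private to itself. Positive curvature is charged to the common direction and negative curvature to the private one, so the coupling can be as strong as their geometric mean.

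**Applications.** Here are two examples.

- Robust losses in ERM

  Let $f_i(x)$ be the soft minimum, at temperature $\tau\le1$, of a constant and the logistic loss of $\langle a_i,x\rangle$, where $\|a_i\|\le1$. Then $L=1/4$ and $\ell=1/(4\tau)$. The coefficient of $\Delta/\varepsilon$ improves from $\min\{n,\sqrt n/\tau\}$ to $\min\{n,\sqrt{n/\tau}\}$.

- Soft clustering

  Let $f_i(\mu)=\frac12\|\mu\|^2-\tau\ln\sum_j\exp(\langle a_i,\mu_j\rangle/\tau)$. Then $L=1$ and $\ell_i=\max\{1,\|a_i\|^2/\tau\}$. Our bound depends on the mean of $\|a_i\|/\sqrt\tau$, while that of [20] depends on the mean of its square.

Our lower bounds concern black-box components. They do not exclude methods that exploit the linear structure of these examples.

### 1.2 Extensions

**Differences of Convex Functions.** The upper bound extends to $g-\frac1n\sum_ih_i$, where the $h_i$ are smooth and convex and $g$ is any strongly convex function, possibly encoding constraints. The cost grows with the square root of the ratio of smoothness to strong convexity, although no momentum is used. See Remark 5.2.

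**Unequal Upper Smoothness.** Suppose $f_i$ is $L_i$-upper smooth, and let $L$ be the mean of the $L_i$. Adding $\frac{L-L_i}2\|x\|^2$ to $f_i$ is reversible and does not change $f$. Hence (1.3) holds with $\ell_i+L_i-L$ in place of $\ell_i$, whenever these numbers are at least $L$.

**Gradient-Dominated Objectives.** If $f-\inf f\le\tau\|\nabla f\|^2$, then $\lceil4L\tau\rceil$ iterations of our method halve the expected objective gap. Restarting therefore costs $O(n+\Gamma L\tau)$ queries per halving.

### 1.3 Other Related Works

Separate upper and lower constants were introduced by Allen-Zhu and Yuan [5] for convex sums of non-convex functions. Natasha [2] and Katyusha X [3] use them together with a bound on the non-convexity of the average $f$. The idea of bounding the variance by co-coercivity after a quadratic shift, which produces the product $L\ell$, comes from this line of work. We assume nothing about $f$ beyond (1.2) and the bound $\Delta$.

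For $\ell\le L$, Lan and Yang [13] obtain $\widetilde O((n\ell+\sqrt{nL\ell})\Delta/\varepsilon)$, and Zhou and Gu [22] prove lower bounds. In our range, the term $n\ell$ is already as large as the cost of GD. The closest analysis to ours is that of Condat and Richtárik [8], who apply co-coercivity to PAGE, again for $\ell\le L$.

Our estimator is the recursive one of SARAH [17] and SPIDER [10], run with several epoch lengths. The slack that we keep is familiar from deterministic analyses of the difference-of-convex algorithm, such as [1]. Variance-reduced versions of that algorithm appear in [14, 16].

Our lower bounds use gated chains in the spirit of Carmon et al. [7], and a truncated-oracle argument in the spirit of Woodworth and Srebro [21]. The selector in Section A.4 is modelled on the smoothed progress indicator of Arjevani et al. [6]. The case $\ell_i=L$ of Theorem 6.1 is due to [18], as is the approach of hiding information densely across components. For deterministic algorithms, GD is already optimal at $\ell_i=L$ [9].

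## 2 Notations and Algorithm

A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Define

$$h_i(x)=\frac L2\|x\|^2-f_i(x),\qquad D_i(x,y)=h_i(x)-h_i(y)-\langle\nabla h_i(y),x-y\rangle,\qquad w_i=L+\ell_i .$$

Let $h$ and $D$ be the averages of $h_i$ and $D_i$. Assumption (1.2) says exactly that

$$0\le D_i(x,y)\le\frac{w_i}2\|x-y\|^2 .\tag{2.1}$$

When $\ell_i=\infty$, we require only that $h_i$ be convex, and $\nabla h_i(x)$ denotes the subgradient supplied by the oracle. The vector $\nabla f(x)=Lx-\nabla h(x)$ is then a Clarke gradient of $f$.

Put $b_i=\max\{1,\sqrt{nL/\ell_i}\}$, so that $\Gamma=\sum_i1/b_i$. The *epoch length* $m_i$ of component $i$ is the largest power of two that is at most $1+\sqrt{nL/w_i}$. Since $w_i\le2\ell_i$,

$$m_i\ge b_i/3,\qquad\text{and}\qquad(m_i-1)^2w_i\le nL\quad\text{whenever }m_i>1.\tag{2.2}$$

In this notation a GD step is $x\leftarrow\nabla h(x)/L$. Algorithm 1 takes the same step with an estimate of $\nabla h(x)$. It stores one vector for each of the $O(\log n)$ distinct epoch lengths.

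---

**Algorithm 1** Variance reduction with individual epoch lengths

**Input:** number of iterations $K$. Set $x_0=0$.

For $k=0,\dots,K-1$:

1. For each distinct epoch length $m$:
   - If $m$ divides $k$, set $v_k^{(m)}=\frac1n\sum_{i:\,m_i=m}\nabla h_i(x_k)$.
   - Otherwise, form $S$ by including each $i$ with $m_i=m$ independently with probability $1/m$, and set
$$v_k^{(m)}=v_{k-1}^{(m)}+\frac mn\sum_{i\in S}\big(\nabla h_i(x_k)-\nabla h_i(x_{k-1})\big).$$
2. Set $v_k=\sum_mv_k^{(m)}$ and $x_{k+1}=v_k/L$.

**Return** $x_k$ for a uniformly random $k\in\{0,\dots,K-1\}$.

---

We write $e_k=v_k-\nabla h(x_k)$ for the estimation error.

## 3 Two Useful Lemmas

The first lemma is the descent lemma with nothing discarded.

**Lemma 3.1** (descent identity). *For every $k$,*

$$f(x_k)-f(x_{k+1})=\frac{\|\nabla f(x_k)\|^2}{2L}-\frac{\|e_k\|^2}{2L}+D(x_{k+1},x_k).$$

*Proof.* Let $\delta=x_{k+1}-x_k$, so that $L\delta+\nabla f(x_k)=e_k$. By the definition of $D$,

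$$f(x_{k+1})=f(x_k)+\langle\nabla f(x_k),\delta\rangle+\frac L2\|\delta\|^2-D(x_{k+1},x_k).$$

The two middle terms add up to $\frac1{2L}\big(\|L\delta+\nabla f(x_k)\|^2-\|\nabla f(x_k)\|^2\big)$. □

The second lemma is classical. It is our only use of lower smoothness.

**Lemma 3.2** (co-coercivity). *If $w_i<\infty$, then $\|\nabla h_i(x)-\nabla h_i(y)\|^2\le2w_iD_i(x,y)$ for all $x,y$.*

*Proof.* The function $q=D_i(\cdot,y)$ is non-negative and $w_i$-upper smooth by (2.1). Its gradient at $x$ is $\delta=\nabla h_i(x)-\nabla h_i(y)$. Hence $0\le q(x-\delta/w_i)\le q(x)-\|\delta\|^2/(2w_i)$. □

## 4 Upper Bounding the Variance

**High-Level Ideas.** Sampling component $i$ with probability $1/m_i$ inflates its variance by about $m_i$. Each sampling error then remains in the estimator for about $m_i$ iterations. By Lemma 3.2, the total error caused by one step is therefore about $m_i^2w_iD_i/n^2$. Lemma 3.1 can absorb about $LD_i/n$. Condition (2.2) balances these two quantities.

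**Technical Details.** Suppose $m_i$ does not divide $t$. Let $\chi_{i,t}\in\{0,1\}$ indicate whether $i$ is sampled in iteration $t$, and define

$$\xi_{i,t}=\frac{m_i\chi_{i,t}-1}{n}\big(\nabla h_i(x_t)-\nabla h_i(x_{t-1})\big).$$

Unrolling each recursion to its last exact evaluation gives

$$e_k=\sum_{i=1}^n\ \sum_{t=m_i\lfloor k/m_i\rfloor+1}^{k}\xi_{i,t}.\tag{4.1}$$

Components with $m_i=1$, which include all those with $\ell_i=\infty$, contribute nothing.

The points $x_t$ and $x_{t-1}$ are determined before the coins of iteration $t$ are tossed. These coins are independent, and $m_i\chi_{i,t}-1$ has mean zero and variance $m_i-1$. So distinct vectors $\xi_{i,t}$ are orthogonal in expectation, and Lemma 3.2 gives

$$\mathbb E\|\xi_{i,t}\|^2\le\frac{2(m_i-1)w_i}{n^2}\,\mathbb E\,D_i(x_t,x_{t-1}).$$

The index set in (4.1) is deterministic, and each $\xi_{i,t}$ occurs in at most $m_i-1$ of the errors $e_k$. Using (2.2), we conclude that

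$$\sum_{k=0}^{K-1}\mathbb E\|e_k\|^2\le\sum_{t=1}^{K}\ \sum_{i:\,m_i>1}\frac{2(m_i-1)^2w_i}{n^2}\,\mathbb E\,D_i(x_t,x_{t-1})\le2L\sum_{t=1}^{K}\mathbb E\,D(x_t,x_{t-1}).\tag{4.2}$$

## 5 Final Theorem

Sum Lemma 3.1 over $k<K$ and take expectations. By (4.2), the terms $D$ cover all the error terms, which leaves

$$\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_k)\|^2\le2L\Delta .$$

This is the textbook guarantee for GD, with the same constant.

Component $i$ is evaluated exactly at most $1+K/m_i$ times. Its sampled differences cost at most $2K/m_i$ further queries in expectation. Since $m_i\ge b_i/3$, we have proved the following.

**Theorem 5.1.** *Algorithm 1 makes at most $n+9\Gamma K$ queries in expectation, and its output satisfies*

$$\mathbb E\|\nabla f(x)\|^2\le\frac{2L\Delta}{K}.$$

For a fixed budget, take $K=\lceil12T\rceil$ and abort after $6(n+9\Gamma K)$ queries. Two applications of Markov's inequality show that $O(n+\Gamma T)$ queries give $\|\nabla f(x)\|^2\le\varepsilon$ with probability at least $2/3$.

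**Remark 5.2.** Let $f=g-h$, where $g$ is closed, $L$-strongly convex and finite at $x_0$, and the $h_i$ satisfy (2.1). Change the update to $x_{k+1}=\arg\min_x\{g(x)-\langle v_k,x\rangle\}$. Put $\psi_k=g-\langle\nabla h(x_k),\cdot\rangle$, and measure stationarity by $\mathrm{gap}(x_k)=\psi_k(x_k)-\min\psi_k$. Then

$$f(x_k)-f(x_{k+1})=\psi_k(x_k)-\psi_k(x_{k+1})+D(x_{k+1},x_k).$$

Since $e_k\in\partial\psi_k(x_{k+1})$, strong convexity gives $\psi_k(x_{k+1})-\min\psi_k\le\|e_k\|^2/(2L)$. Section 4 applies unchanged, so $\sum_{k<K}\mathbb E\,\mathrm{gap}(x_k)\le\Delta$ at the same query cost.

## 6 Lower Bounds

An algorithm may choose its indices, query points and output in any adaptive and randomized way. It *solves* a class with $Q$ queries if it never makes more than $Q$ queries and succeeds with probability at least $2/3$ on every instance, in every dimension. Our hard instances have dimension polynomial in $n$ and $T$. This section describes them informally, and Appendix A contains the proofs.

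### 6.1 Smooth Components

A chain has $J$ stages, and each stage hides a random sign vector that is divided among $\nu$ components. A stage becomes visible only when the query point correlates with the signs of the preceding stage. Finishing the chain therefore takes $\Omega(\nu J)$ queries.

The average must have gradient of order one, so each component needs a cross derivative of order $\sqrt\nu$ between a common direction $u$ and a private direction $v$. For any $B\in[1,\sqrt\nu]$,

$$2\sqrt\nu\,|uv|\le Bu^2+\frac\nu Bv^2 .$$

Subtracting the right side makes the component concave. We restore the average by adding one quadratic to all components. The private directions are orthogonal, so this quadratic has curvature only $O(B)$. After normalization, the lower smoothness is $nL/B^2$ and the chain has about $T/B$ stages. Each component thus costs $T/B$ queries, which is what Algorithm 1 pays with epoch length $B$.

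**Theorem 6.1.** *Let $n\ge1$, $\ell_1,\dots,\ell_n\in[L,\infty]$ and $T\ge5$. Solving (1.1) under (1.2) requires $\Omega(n+\Gamma T)$ queries. This holds even if every $f_i$ is infinitely differentiable and $f$ itself is $L$-smooth.*

### 6.2 Clipped Components

A clipped smooth function cannot produce a large gradient in a new direction at every stage. It can, however, switch a fixed large gradient on and off, because a small smooth offset moves its kink. Our second instance uses these switches to display the signs of each stage in turn on one reusable vector. The displayed signs are then copied into the chain.

**Theorem 6.2.** *There is an absolute constant $C$ with the following property. Suppose $T\ge C$ and $M=\min\{n,\sigma^2/\varepsilon\}\ge C\ln T$. Consider the instances*

$$f_i=g_0+\min\{g_i,0\},\qquad f(0)-\inf f\le\Delta,$$

*where $g_0,\dots,g_n$ are $(L/2)$-smooth and $g_1,\dots,g_n$ are $\sigma$-Lipschitz. Finding a point at which $f$ has a Clarke gradient of squared norm at most $\varepsilon$ requires $\Omega(MT)$ queries. This holds even if a query returns the values and gradients of both $g_0$ and the unclipped $g_i$. When $\sigma=\infty$, it also holds with $g_0=\frac\lambda2\|x\|^2$ for a known $\lambda$.*

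This bound is tight. The components are $L$-upper smooth, so Lemma 3.1 applies. It shows that $O(T)$ steps suffice, with either full gradients or fresh mini-batches of size $O(\sigma^2/\varepsilon)$.

# Appendix

## A Detailed Proof of the Lower Bounds

Throughout, $C$ denotes an absolute constant that may change between occurrences.

### A.1 Hiding the Signs

A *chain* has integer parameters $(\nu,N,J)$, where $\nu$ divides $N$. Split $[N]$ into $\nu$ equal *cells*, and draw independent uniform signs $\omega_{ja}$ for $j\in[J]$ and $a\in[N]$. The chain's variable is $z=(z_1,\dots,z_J)$ with $z_j\in\mathbb R^N$.

We equip $\mathbb R^N$ with the Euclidean norm $\|v\|^2=\operatorname{avg}_av_a^2$. This differs from the standard norm only by a rescaling of coordinates. In it, each gradient coordinate is $N$ times the corresponding partial derivative.

Let $s(u)=\tanh(2u)$. Fix three non-decreasing $C^\infty$ functions:

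- $\gamma$, with $\gamma=0$ on $(-\infty,\frac12]$ and $\gamma=1$ on $[\frac34,\infty)$;
- $\theta$, with $\theta=0$ on $(-\infty,\frac14]$ and $\theta'\ge1$ on $[\frac12,\frac34]$;
- $\phi$, odd, with $\phi'\le3$ everywhere, $\phi'=3$ on $[-1,1]$, and $\phi'=0$ outside $[-2,2]$. Thus $|\phi|\le6$.

Define

$$u_{ja}=\omega_{ja}z_{ja},\qquad t_j=\operatorname{avg}_as(u_{ja}),\qquad\gamma_j=\gamma(t_j),\qquad\gamma_0\equiv1.$$

Let $\operatorname{prog}(z)$ be the largest $j$ with $t_j\ge\frac14$, or $0$ if there is none. Since $s(1)>0.96$ and $0.9\cdot0.96-0.1>\frac34$,

$$t_j\le\tfrac34\quad\Longrightarrow\quad u_{ja}<1\text{ for more than a tenth of all }a.\tag{A.1}$$

Dots denote derivatives along a direction $v$. The chain rule gives

$$|\dot t_j|,\ |\dot\gamma_j|\le C\|v_j\|,\qquad|\ddot t_j|,\ |\ddot\gamma_j|\le C\|v_j\|^2 .\tag{A.2}$$

Our instances contain one or more chains with independent signs. The variable of each chain is a rescaled block of $x$. Each component is attached to at most one chain, and to one cell of that chain. Its answers involve no signs from other chains, and they have the following property.

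> **Locality.** For every $j\ge0$ there is a *$j$-truncated answer*. It depends on the signs only through the rows $\omega_1,\dots,\omega_j$ and the component's cell of $\omega_{j+1}$. It equals the true answer whenever $\operatorname{prog}(z)\le j$.

In both constructions, truncation replaces $\gamma_k$ and $\theta(t_k)$ by zero for all $k>j$. If $\operatorname{prog}(z)\le j$, this changes nothing in a neighborhood of $z$.

**Lemma A.1.** *Suppose an algorithm makes at most $Q$ queries. Except with probability $(Q+1)\sum_{\mathrm{chains}}Je^{-N/128}$, every chain whose components received fewer than $\nu J/8$ queries has $t_J<\frac14$ at the output.*

*Proof.* Fix the algorithm's coins. If a chain has received $q$ queries so far, call $j=\lfloor q/\lceil\nu/8\rceil\rfloor$ its *phase*. Consider a modified run in which each query is answered by truncation at the current phase of its chain. Expose signs only when a truncated answer may depend on them.

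Consider a moment when the algorithm produces a query point or its output, and a chain in phase $j$. The rows after $j+1$ are unexposed. Row $j+1$ is exposed on at most $\lceil\nu/8\rceil-1<\nu/8$ cells. Given the history, the unexposed signs are independent and uniform.

For $k>j$, the exposed signs contribute less than $\frac18$ to $t_k=\operatorname{avg}_a\omega_{ka}s(z_{ka})$. By Hoeffding's inequality, the remaining signs contribute at least $\frac18$ with probability at most $e^{-N/128}$.

Take a union bound over points, chains and rows. Outside the stated probability, progress never exceeds the phase. By locality and induction, the modified run then coincides with the true run. Finally, a chain with fewer than $\nu J/8$ queries has phase less than $J$. □

### A.2 A Chain with Small Positive Curvature

Fix a set $I\subseteq[n]$ of size $\nu$ and a number $B\in[1,\sqrt\nu]$. Index the cells as $E_i$ for $i\in I$. Let $P_i$ be the projection onto the coordinates in $E_i$, in every row. Define

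$$p_{ij}=1+B\operatorname{avg}_{a\in E_i}\phi(u_{ja}/B),\qquad G_i=\sum_{j=1}^J\gamma_{j-1}p_{ij},\qquad F=\frac12\|z\|^2-\frac1\nu\sum_{i\in I}G_i .$$

**Lemma A.2.** *We have $F(0)-\inf F\le6J$. If $t_J<\frac14$, then $\|\nabla F(z)\|^2>\frac1{10}$.*

*Proof.* Let $p_j=\frac1\nu\sum_ip_{ij}$ and $p_{J+1}=0$. The first claim follows from $F(0)\le0$, $|p_j|\le1+3\|z_j\|$, and $\frac12r^2-1-3r\ge-6$.

For the second claim, suppose $\|\nabla F\|^2\le\frac1{10}$. Differentiating gives

$$\omega_{ja}(\nabla F)_{ja}=u_{ja}-\gamma_{j-1}\phi'(u_{ja}/B)-\gamma'(t_j)s'(u_{ja})\,p_{j+1}.\tag{A.3}$$

We show by backward induction that every $p_j$ is non-negative. If $p_{j+1}\ge0$, then (A.3) is at most $u_{ja}$. The negative parts therefore satisfy $\operatorname{avg}_au_{ja}^-\le\|\nabla F\|<\frac13$. Hence $p_j\ge1-3\operatorname{avg}_au_{ja}^-\ge0$.

Now let $j$ be the first index with $t_j<\frac34$, so that $\gamma_{j-1}=1$. If $u_{ja}\in[-1,1)$, then (A.3) is at most $1-3$. If $u_{ja}<-1$, it is at most $u_{ja}$. By (A.1), more than a tenth of the gradient coordinates in row $j$ have magnitude at least one. This is a contradiction. □

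**Lemma A.3.** *There is an absolute constant $\kappa\ge1$ such that $F=\frac1n\sum_{i=1}^nF_i$, where:*

1. *For $i\in I$, $F_i$ satisfies locality and its Hessian has eigenvalues in $[-4\kappa n/B,\ 3\kappa B]$.*
2. *For $i\notin I$, $F_i=\frac\Lambda2\|z\|^2$ for a fixed $\Lambda\in[0,3\kappa B]$.*

*Moreover, $F$ is $3\kappa B$-smooth.*

*Proof.* Since $\operatorname{avg}_{a\in E_i}v_{ja}^2=\nu\|P_iv_j\|^2$, we have

$$|p_{ij}|\le7B,\qquad|\dot p_{ij}|\le3\sqrt\nu\,\|P_iv_j\|,\qquad|\ddot p_{ij}|\le C\frac\nu B\|P_iv_j\|^2 .$$

Set $v_0=0$. By (A.2), the product rule and the AM–GM inequality,

$$\begin{aligned}|\ddot G_i|&\le C\sum_j\Big(B\|v_{j-1}\|^2+\sqrt\nu\,\|v_{j-1}\|\|P_iv_j\|+\frac\nu B\|P_iv_j\|^2\Big)\\&\le\kappa\Big(B\|v\|^2+\frac\nu B\|P_iv\|^2\Big).\end{aligned}\tag{A.4}$$

Therefore

$$H_i=G_i+\frac\kappa2\Big(B\|z\|^2+\frac\nu B\|P_iz\|^2\Big)$$

is convex. Its Hessian is at most $2\kappa(B+\nu/B)\le4\kappa\nu/B$, because $B^2\le\nu$.

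Put $\Lambda=1+\kappa(B+1/B)\le3\kappa B$. Define $F_i=\frac\Lambda2\|z\|^2-\frac n\nu H_i$ for $i\in I$, and $F_i=\frac\Lambda2\|z\|^2$ otherwise. The $P_i$ sum to the identity, so the $F_i$ average to $F$. Averaging (A.4) shows that $F$ is $\Lambda$-smooth.

Finally, the $j$-truncation of $G_i$ is $\sum_{k\le j+1}\gamma_{k-1}p_{ik}$, which involves only the permitted signs. □

### A.3 Proof of Theorem 6.1

Suppose an algorithm solves the class with $Q$ queries. It then also succeeds with probability at least $2/3$ on any random instance from the class.

**The additive term.** On $\mathbb R^n$ with the standard norm, take $f_i(x)=\frac L2\|x\|^2-3\sqrt{n\varepsilon}\,\omega_ix_i$ with uniform signs $\omega_i$. The initial gap is $9\varepsilon/(2L)\le\Delta$.

If $Q\le n/2$, at least $n/2$ signs are never seen. With probability at least $1/2$, the output has $\omega_ix_i\le0$ for at least half of them. In that case $\|\nabla f(x)\|^2\ge\frac n4\cdot\frac{9\varepsilon}n>\varepsilon$. Hence $Q>n/2$.

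**Several chains at once.** Call a family of pairs $(I_r,B_r)$ *admissible* if the sets $I_r\subseteq[n]$ are disjoint and, writing $\nu_r=|I_r|$,

$$\max_{i\in I_r}b_i\le B_r\le\sqrt{\nu_r}.$$

We claim that every admissible family satisfies

$$T\sum_r\nu_r/B_r\le CQ.\tag{A.5}$$

Let $J_r=\lfloor T/(480\kappa B_r)\rfloor$ and $W=\sum_r\nu_rJ_r$. Then $W\ge\frac T{480\kappa}\sum_r\nu_r/B_r-n$. Since $n<2Q$, it suffices to prove $W\le16Q$.

Suppose instead that $Q<W/16$. Discard the pairs with $J_r=0$, and set

$$\pi_r=\frac{\nu_rJ_r}W,\qquad\lambda_r=\frac L{4\kappa B_r},\qquad\rho_r=\frac{\sqrt{20\pi_r\varepsilon}}{\lambda_r}.$$

For each $r$, take an independent chain with $J_r$ stages and the functions $F_i^r$ of Lemma A.3. Choose $N_r=\nu_r+O(\log W)$, divisible by $\nu_r$, so that the exceptional probability in Lemma A.1 is at most $1/10$. On the orthogonal sum of these spaces, define

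$$f_i(x)=\sum_r\lambda_r\rho_r^2\,F_i^r(x^r/\rho_r).$$

The Hessian of $f_i$ is block diagonal and at most $L$. It can be negative only in a block $r$ with $i\in I_r$. There it is at least $-nL/B_r^2\ge-nL/b_i^2\ge-\ell_i$. So (1.2) holds, and $f$ is $L$-smooth. By Lemma A.2,

$$f(0)-\inf f\le\sum_r6J_r\lambda_r\rho_r^2=\sum_r\frac{480\kappa B_rJ_r\pi_r\varepsilon}{L}\le\Delta .$$

The chains that receive at least $\nu_rJ_r/8$ queries have total weight $\sum\pi_r\le8Q/W<\frac12$. By Lemmas A.1 and A.2, with probability at least $9/10$ every other chain contributes more than $\lambda_r^2\rho_r^2/10=2\pi_r\varepsilon$ to $\|\nabla f\|^2$ at the output. Then $\|\nabla f\|^2>\varepsilon$, which contradicts the success probability. This proves (A.5).

**Choosing the family.** Every $b_i$ is at most $\sqrt n$, so the single pair $([n],\sqrt n)$ is admissible. This gives $T\sqrt n\le CQ$.

Next, let $I_r=\{i:2^{r-1}<b_i\le2^r\}$ and $B_r=2^r$ for $r\ge0$. The pairs with $\nu_r\ge4^r$ form an admissible family. Every other nonempty class has $\nu_r/B_r<2^r<2\sqrt n$, so these ratios sum to less than $4\sqrt n$. Therefore

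$$\Gamma\le2\sum_{r:\ \nu_r\ge4^r}\frac{\nu_r}{B_r}+8\sqrt n .$$

By (A.5), $\Gamma T\le CQ$. Together with $Q>n/2$, this proves the theorem. □

### A.4 Proof of Theorem 6.2

We use one chain with $N=\nu$, so each cell is a single index $a$. We also add a variable $y\in\mathbb R^\nu$ with the same normalized norm.

**The selector.** For $j\in[J]$, define

$$S_j=\sum_{k\ge j}\gamma_k^2,\qquad\beta_j=\gamma_{j-1}^2\big(1-\gamma(S_j)\big).$$

We may regard $\beta_j$ as a function of $z$ or of $(t_1,\dots,t_J)$.

**Lemma A.4.** *At every point, and for every $k$,*

$$\sum_j\beta_j\le2,\qquad\sum_j|\dot\beta_j|\le C\|v\|,\qquad\sum_j|\ddot\beta_j|\le C\|v\|^2,\qquad\sum_j\Big|\frac{\partial\beta_j}{\partial t_k}\Big|\le C.$$

*Proof.* The function $1-\gamma$ and its derivatives vanish on $[\frac34,\infty)$, so only indices with $S_j<\frac34$ contribute. If there are any, they form a suffix $j\ge j_0$. Writing $q_k=\gamma_k^2$, we have $\sum_{k\ge j_0-1}q_k\le1+S_{j_0}\le2$. This gives the first bound.

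By (A.2), $|\dot q_k|\le C\gamma_k\|v_k\|$ and $|\ddot q_k|\le C\|v_k\|^2$. Summing, with Cauchy–Schwarz for the first sum,

$$\sum_{k\ge j_0-1}|\dot q_k|\le C\|v\|,\qquad\sum_{k\ge j_0-1}|\ddot q_k|\le C\|v\|^2 .$$

These sums also bound $|\dot S_j|$ and $|\ddot S_j|$ for $j\ge j_0$. The product rule now gives the second and third bounds. The last sum is at most $|\partial q_k/\partial t_k|\,(1+2\sup\gamma')\le C$. □

**The objective.** Let $R=12$, and let $A$ be an absolute constant chosen below. Define

$$c_a=y_a+4R\sum_j\beta_j\omega_{ja},\qquad p_j=\operatorname{avg}_as(y_a/R)\,\phi(z_{ja}),$$

$$G=A\sum_j\theta(t_j)+\sum_j\beta_jp_j,\qquad F=\frac12\|(y,z)\|^2-G-2R\operatorname{avg}_a|c_a| .$$

Each $p_j$ has bounded value, gradient and Hessian. By Lemma A.4 and (A.2), $G$ and every $c_a$ are $C$-smooth, and $c_a$ is $C\sqrt\nu$-Lipschitz. We also have $-12\le G\le CJ$, $\operatorname{avg}_a|c_a|\le\|y\|+8R$ and $F(0)\le0$. Hence $F(0)-\inf F\le CJ$.

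Truncation at $j$ makes $\beta_k$ vanish for $k>j+1$. After truncation, $G$ involves only $\omega_1,\dots,\omega_j$, and $c_a$ additionally involves only $\omega_{j+1,a}$. So the pair $(G,c_a)$ satisfies locality.

**Lemma A.5.** *For a suitable absolute constant $A$, if $t_J<\frac14$ then every Clarke gradient $\xi$ of $F$ at $(y,z)$ has $\|\xi\|^2>\frac1{10}$.*

*Proof.* By the sum and chain rules for Clarke gradients, there are numbers $\tau_a\in[-1,1]$, equal to $\operatorname{sign}c_a$ when $c_a\ne0$, such that

$$\xi_{y,a}=y_a-2R\tau_a-\frac1Rs'(y_a/R)\sum_j\beta_j\phi(z_{ja}),\tag{A.6}$$

$$\omega_{ka}\xi_{ka}=u_{ka}-\mu_ks'(u_{ka})-\beta_k\,s(\omega_{ka}y_a/R)\,\phi'(u_{ka}),\tag{A.7}$$

where

$$\mu_k=A\theta'(t_k)+\sum_j\frac{\partial\beta_j}{\partial t_k}\Big(p_j+8R^2\operatorname{avg}_{a}\tau_{a}\omega_{ja}\Big).$$

By Lemma A.4, the last sum has magnitude at most some absolute constant $C_0$ that does not depend on $A$. Choose $A=C_0+5/s'(4)$.

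*Case 1: some $t_k$ lies in $(\frac12,\frac34)$.* Then $\mu_k\ge5/s'(4)$. If $u_{ka}\in[-4,1)$, then (A.7) is at most $1-5+3=-1$. If $u_{ka}<-4$, it is at most $u_{ka}+3<-1$. Now (A.1) gives the claim.

*Case 2: no $t_k$ lies in $(\frac12,\frac34)$.* Then every $\gamma_k$ is $0$ or $1$ and every $\gamma'(t_k)$ vanishes, so $\mu_k=A\theta'(t_k)\ge0$. Let $j-1$ be the largest index with $\gamma_{j-1}=1$. Since $t_J<\frac14$, we have $j\le J$. Moreover $\beta_j=1$, all other $\beta_k$ vanish, and $t_j\le\frac12$.

Take any $a$ with $u_{ja}<1$, and write $\zeta=\omega_{ja}y_a$. Then $\omega_{ja}c_a=\zeta+4R$. The last term of (A.6) has magnitude at most $12/R=1$. There are three possibilities.

- If $\zeta\le-4R$, then $\omega_{ja}\xi_{y,a}\le-4R+2R+1\le-1$.
- If $-4R<\zeta\le R$, then $\tau_a=\omega_{ja}$, so $\omega_{ja}\xi_{y,a}\le R-2R+1\le-1$.
- If $\zeta>R$, then (A.7) gives $\omega_{ja}\xi_{ja}\le u_{ja}-0.96\,\phi'(u_{ja})\le-1$.

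Thus each such $a$ supplies a coordinate of $\xi$ of magnitude at least one, and (A.1) again gives the claim. □

**The components.** Suppose $\nu\le n/3$, and let $q=\lfloor n/(3\nu)\rfloor$. Set $g_0=\frac12\|(y,z)\|^2-G$. For each $a$ and each choice of sign, give $q$ components the function

$$g_i=\pm\frac{2Rn}{\nu q}\,c_a ,$$

and attach them to cell $a$. The remaining $n'\ge n/3$ components have $g_i=0$ and are attached to an arbitrary cell. Since $\min\{c,0\}+\min\{-c,0\}=-|c|$, the functions $g_0+\min\{g_i,0\}$ average to $F$.

For the last sentence of the theorem, take instead $g_0=\frac12\|(y,z)\|^2$, and give the remaining components $g_i=-\frac n{n'}(G+13)$. These functions are negative, so they are never clipped. The average is then $F-13$.

We have $n/(\nu q)\le6$ and $n/n'\le3$. So there is an absolute constant $\kappa'\ge1$ such that, in both versions, all the $g_i$ are $(\kappa'/2)$-smooth and the initial gap is at most $\kappa'J$. We take $\kappa'$ large enough that $g_1,\dots,g_n$ are also $\kappa'\sqrt\nu$-Lipschitz in the first version.

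**The parameters.** Choose

$$\lambda=\frac L{\kappa'},\qquad\rho=\frac{\sqrt{10\varepsilon}}\lambda,\qquad J=\Big\lfloor\frac T{10\kappa'^2}\Big\rfloor,\qquad\nu=\Big\lfloor\frac M{10\kappa'^2}\Big\rfloor,$$

and replace every $g_i$ by $\lambda\rho^2g_i(\cdot/\rho)$. The smoothness, Lipschitz and gap requirements of the theorem now hold.

Suppose an algorithm makes $Q<\nu J/8$ queries. By Lemmas A.1 and A.5, every Clarke gradient at its output has squared norm greater than $\varepsilon$, except with probability $\nu J^2e^{-\nu/128}$. If the constant in the theorem is large enough, then $\nu,J\ge1$ and this probability is below $1/10$. Hence $Q\ge\nu J/8=\Omega(MT)$ queries are necessary. □

## B SVRG Reaches the Same Threshold

Let all $\ell_i$ equal $\ell\ge L$, and suppose $w=L+\ell\le nL$. We analyze Algorithm 1 of [4] with epoch length $n$. An epoch starts at a snapshot $x_0$ and performs $n$ updates

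$$x_{k+1}=x_k-\eta\widetilde\nabla_k,\qquad\widetilde\nabla_k=\nabla f_i(x_k)-\nabla f_i(x_0)+\nabla f(x_0),$$

each with a fresh uniform index $i$. The next epoch starts at $x_n$. Write

$$\nabla_k=\nabla f(x_k),\qquad U=\sum_{k<n}\mathbb E\|\nabla_k\|^2,\qquad V=\sum_{k<n}\mathbb E\|\widetilde\nabla_k-\nabla_k\|^2 .$$

For $\eta\le1/L$, upper smoothness and unbiasedness give

$$\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\frac\eta2\mathbb E\|\nabla_k\|^2+\frac{L\eta^2}2\mathbb E\|\widetilde\nabla_k-\nabla_k\|^2 .\tag{B.1}$$

In particular, $\mathbb E[f(x_k)-f(x_0)]\le L\eta^2V/2$. The errors $\widetilde\nabla_k-\nabla_k$ are martingale differences, so also

$$\mathbb E\|x_k-x_0\|^2\le2\eta^2nU+2\eta^2V .$$

The quadratic part of $f_i$ does not depend on $i$. Hence the conditional variance of $\widetilde\nabla_k$ equals that of $\nabla h_i(x_k)-\nabla h_i(x_0)$, which is at most $2wD(x_0,x_k)$ by Lemma 3.2. Moreover,

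$$\begin{aligned}D(x_0,x_k)&=f(x_k)-f(x_0)+\langle\nabla_k,x_0-x_k\rangle+\frac L2\|x_k-x_0\|^2\\&\le f(x_k)-f(x_0)+\frac{\|\nabla_k\|^2}{2L}+L\|x_k-x_0\|^2 .\end{aligned}$$

Taking expectations and summing over $k<n$ yields

$$V\le5wLn\eta^2\,V+\Big(\frac wL+4wLn^2\eta^2\Big)U .$$

Choose $\eta=\frac15(n^2L^2w)^{-1/3}$. Because $L\le w\le nL$, we have $\eta\le1/L$, $5wLn\eta^2\le\frac15$ and $w\eta\le\frac15$. It follows that

$$L\eta V\le\frac54\Big(\frac15+\frac4{125}\Big)U\le\frac U2 .$$

Summing (B.1) now gives $\mathbb E[f(x_0)-f(x_n)]\ge\eta U/4$. Telescoping over the epochs proves the following.

**Theorem B.1.** *Suppose $L\le\ell\le(n-1)L$. Run SVRG for $S$ epochs of length $n$ with $\eta=\frac15\big(n^2L^2(L+\ell)\big)^{-1/3}$. Return a uniformly random one of the $Sn$ points from which a step was taken. Then*

$$\mathbb E\|\nabla f(x)\|^2\le\frac{4\Delta}{\eta Sn}.$$

*Thus $O\big(n+n^{2/3}(\ell/L)^{1/3}\,T\big)$ queries give $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$.*
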